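# Estimating the Maximum from a Noisy Grid Search: Minimax Error and a Second Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An objective function is simulated $n$ times at each of $m$ points. Ensor and Glynn showed that the largest sample mean ceases to be consistent for the maximum once $m$ reaches a critical rate. We determine how accurately any procedure can estimate the maximum under the same limits on $m$ and $n$. The objective is continuous and $[0,1]$-valued, with no prescribed modulus of continuity, and it is within $t$ of its maximum on a set of volume at least $at^\beta$. Under a bound on a noise moment of order $\nu\in(1,2]$, we find the order of the minimax error for all $m\ge1$ and $n\ge2$. For $[0,1]$-valued output in the critical case $\log m/n\to c$, we find its exact asymptotics, locally at any maximum value in $(0,1)$. The constant solves an obstacle problem. It decreases strictly in $c$ up to an explicit second critical rate and is constant beyond it.

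*Key words and phrases.* Simulation, grid search, minimax lower bounds, binomial mixtures, potential theory.

## 1. INTRODUCTION

When a stochastic system is tuned by simulation, one wants to know the best performance that it can deliver. The simplest method is to simulate many designs and report the best average. This report is too optimistic, and the optimism grows with the number of designs. In this paper we ask how much information the additional designs carry when they are used as well as possible.

Specifically, let $\alpha(\theta)=\mathrm EX(\theta)$ for $\theta\in\Lambda=[0,1]^d$, and let $\alpha^*=\max_\Lambda\alpha$. Grid search averages $n$ replications at each of $m$ points and estimates $\alpha^*$ by the largest average $M_n$. Building on Devroye [Dev78], Ensor and Glynn [EG97] studied the growth rates of $m$ at which consistency is lost. These are $m\asymp n^{\nu-1}$ for stable noise of index $\nu$, and $\log m\asymp n$ for light-tailed noise. In the light-tailed critical case $\log m/n\to c$, they identified a limit of $M_n$ that exceeds $\alpha^*$.

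Our main result, Theorem 4.1, is the corresponding limit theorem for the best possible procedure. Suppose that $\alpha$ is continuous and is within $t$ of $\alpha^*$ on a set of volume at least $at^\beta$. Suppose also that the output lies in $[0,1]$ and that $\alpha^*$ is near $b\in(0,1)$. Then the minimax error in the critical case is asymptotic to
$$\frac{b\beta^2}{2\kappa(c)^2}\Big(\frac{\log n}{n}\Big)^2 .$$
The factor $\kappa(c)$ increases strictly until $c$ reaches an explicit value $c_*=c_*(b)$, and equals one from there on. For $b=1/2$ we have $e^{c_*}\approx19.6$. Thus additional points continue to help well after $M_n$ has failed, and to first order they stop helping at about $19.6^n$ points.

We also treat noise that has only a bounded moment of order $\nu\in(1,2]$. Theorem 3.1 gives the order of the minimax error for every $m$. In both theorems the lower bound allows the points to be chosen adaptively, and the upper bound uses independent uniform points.

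Several earlier papers are related. Chia and Glynn [CG13] and Wang et al. [WBHJT22] study how a total budget should be divided between points and replications. Here $m$ and $n$ are constrained separately, and we claim no improvement in terms of $mn$. Endpoint estimation under known Gaussian noise is studied in [GT04] and [BKY21].

The closest work to Theorem 3.1 is by Carpentier, Delattre, Roquain and Verzelen [CDRV21], who find the minimax rate for the smallest mean of a Gaussian vector with known variance. Their rate already contains the factor $(\log m)^{-3/2}$ that appears here for $\nu=2$. We borrow their use of Chebyshev tests and moment matching. Our noise may be unknown, heavy-tailed and dependent on $\theta$.

For binomial mixtures, it is known that the order of the error stops improving at $\log m\asymp n$ when the target is the whole mixing law [TKV17], [VKVK19], [Liu27], or the mass above a threshold [LHLC26]. Those results hold up to constant factors, so they do not distinguish between values of $c$. To our knowledge, the exact constant and the second critical rate are new.

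Section 2 defines the minimax error and reduces lower bounds to a comparison of two mixtures. Section 3 treats heavy-tailed noise. Section 4 treats bounded noise in the critical case.

## 2. SEARCH WITH LIMITED REPLICATION

A *model* specifies the law of $X(\theta)$ for each $\theta\in\Lambda$. Fix $\beta>0$ and $0<a<1/2$. We assume throughout that:

**A1.** $\alpha$ is continuous, with values in $[0,1]$.

**A2.** $\operatorname{vol}\{\theta:\alpha(\theta)\ge\alpha^*-t\}\ge at^\beta$ for $0<t\le1$.

For suitable $a$, A2 holds with $\beta=d$ if $\alpha$ is Lipschitz. It holds with $\beta=d/2$ if $\alpha$ is $C^2$ and has an interior maximizer. As in [EG97], no modulus of continuity is prescribed. This matters for the lower bounds, because a known modulus would allow replications at nearby points to be pooled.

An *$(m,n)$-procedure* simulates at no more than $m$ distinct points, draws at most $n$ independent replications at each, and returns an estimate $\hat\alpha$. It may randomize, and it may base each choice on all earlier output. For a class $\mathcal F$ of models, let $R(m,n;\mathcal F)$ be the infimum of those $r$ for which some $(m,n)$-procedure satisfies
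$$\mathrm P(|\hat\alpha-\alpha^*|>r)\le1/4\quad\text{for every model in }\mathcal F.$$

**Proposition 2.1.** *Let $0\le u<u+h\le1$, and let $(P_x:0\le x\le u+h)$ be a measurable family of laws, with $P_x$ having mean $x$. Suppose that $\mathcal F$ contains every model $X(\theta)\sim P_{\alpha(\theta)}$ that satisfies A1–A2 and has $\alpha^*\in\{u,u+h\}$. Let $\mu_0$ and $\mu_1$ be laws on $[0,u]$ and $[0,u+h]$, respectively, with*
$$\mu_0\{u\}\ge\tfrac12,\qquad\mu_1\{u\}\ge\tfrac12,\qquad\mu_1\{u+h\}\ge h^\beta .$$
*Put $Q_i=\int P_x^{\otimes n}\mu_i(dx)$. If the total variation distance between $Q_0^{\otimes m}$ and $Q_1^{\otimes m}$ is less than $1/2$, then $R(m,n;\mathcal F)\ge h/2$.*

**Proof.** Fix $i\in\{0,1\}$ and a procedure. Tile $\mathbb R^d$ by cubes of side $1/N$, shifted by a uniform random vector in $[0,1/N)^d$. The *core* of a cube is the concentric cube that has a fraction $1-1/N$ of its volume. Let $\chi$ be continuous and $[0,1]$-valued, equal to one on the cores and zero on the cube boundaries. Give each cube $I$ an independent label $\xi_I\sim\mu_i$, and set
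$$\alpha(\theta)=u+(\xi_I-u)\chi(\theta),\qquad\theta\in I\cap\Lambda .$$
Then A1 holds. By the law of large numbers, with probability tending to one as $N\to\infty$, we have $\operatorname{vol}\{\alpha=u\}\ge a$ and, if $i=1$, $\operatorname{vol}\{\alpha=u+h\}\ge ah^\beta$. On this event $\alpha^*=u+ih$ and A2 holds.

Now consider an *ideal run* of the procedure, independent of the shift, in which each new point receives a fresh mean drawn from $\mu_i$. The run on the random model evolves in the same way for as long as its points lie in the cores of different cubes. The two runs can therefore be coupled so that they differ with probability at most
$$m/N+\mathrm P\big(\text{two distinct points of the ideal run are within }\sqrt d/N\big).$$
This tends to zero, since the ideal run does not depend on $N$.

Suppose that the procedure achieves an error $r<h/2$ over $\mathcal F$. Letting $N\to\infty$, we see that the ideal run has $|\hat\alpha-u-ih|\le r$ with probability at least $3/4$. These events are disjoint for $i=0,1$, so the two ideal runs are at total variation distance at least $1/2$. But the ideal run is a randomized function, the same for both $i$, of a draw from $Q_i^{\otimes m}$. This is a contradiction. □

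## 3. OPTIMAL ESTIMATION WITH HEAVY-TAILED NOISE

Fix $\nu\in(1,2]$ and put $\gamma=1-1/\nu$. Let $\mathcal F_\nu$ be the class of models that satisfy A1, A2 and:

**A3.** $\mathrm E|X(\theta)-\alpha(\theta)|^\nu\le1$ for all $\theta\in\Lambda$.

**Theorem 3.1.** *For $m\ge1$ and $n\ge2$, put $k=\min\{n,\log(mn)\}$. Then*
$$R(m,n;\mathcal F_\nu)\asymp m^{-1/\beta}+\Big(\frac kn\Big)^{\gamma}\Big(\frac{\log n}{k}\Big)^2,$$
*with constants that depend only on $a,\beta,\nu$. The upper bound is attained with i.i.d. uniform points.*

For $n^{2\beta}\le m\le e^n$, the error has order $n^{-\gamma}(\log n)^2(\log m)^{-1-1/\nu}$. For $m\ge e^n$ it has order $(\log n/n)^2$, whatever the value of $\nu$. After rescaling, the stable noise of [EG97] satisfies A3 for each $\nu$ below its index. The polynomial critical rate found there therefore limits $M_n$, but does not limit what can be learned from the simulations.

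Below, $T_K$ is the Chebyshev polynomial of degree $K$. For a signed measure $\sigma$, we write $\sigma^\pm$ for its positive and negative parts and $\|\sigma\|$ for the total mass of $\sigma^++\sigma^-$.

**Proof of the lower bound.** First apply Proposition 2.1 with $u=0$, $h^\beta=1/(4m)$, $P_x=\delta_x$, $\mu_0=\delta_0$ and $\mu_1=(1-h^\beta)\delta_0+h^\beta\delta_h$. The distance is at most $1/4$, which gives the term $m^{-1/\beta}$.

For the second term, let $K=\lceil k\rceil$, so that $\log n\le K\le n$ and $K\asymp k$. Put
$$q=\frac K{50n},\qquad Y=(4q)^{-1/\nu},\qquad u=\frac{qY}2,\qquad h=\epsilon u\Big(\frac{\log n}K\Big)^2,$$
where $\epsilon\in(0,1)$ is a constant to be chosen. Then $u\asymp(k/n)^\gamma$ and $u+h\le qY\le1$. Let $P_x$ be the law on $\{0,Y\}$ with mean $x$. For $x\le qY$, its centered $\nu$th absolute moment is at most $2^\nu qY^\nu\le1$.

Lagrange interpolation at the points $x_j=u(1+\cos(j\pi/K))/2$, $0\le j\le K$, gives $f(u+h)=\sum_jc_jf(x_j)$ for all polynomials $f$ of degree at most $K$. Here $c_j$ has sign $(-1)^j$. Taking $f=1$ and $f(x)=T_K(2x/u-1)$, we get
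$$\sum_jc_j=1,\qquad\sum_j|c_j|=T_K(1+2h/u)\le e^{2K\sqrt{h/u}}=n^{2\sqrt\epsilon}.$$
Also $h\le\epsilon(\log n/n)^\gamma\le\epsilon n^{-\gamma/2}$. For small enough $\epsilon=\epsilon(\beta,\nu)$, the measure $\sigma=h^\beta\sum_jc_j\delta_{x_j}$ therefore has $\|\sigma\|\le1/2$. Define
$$\mu_0=\sigma^++(1-\|\sigma^+\|)\delta_u,\qquad\mu_1=h^\beta\delta_{u+h}+\sigma^-+(1-\|\sigma^+\|)\delta_u .$$
These are laws with the atoms required by Proposition 2.1, and their first $K$ moments agree.

Write $P_x=\delta_0+(x/Y)(\delta_Y-\delta_0)$ and expand $P_x^{\otimes n}$ in powers of $x/Y\in[0,q]$. For each event $E$, this gives
$$|Q_0(E)-Q_1(E)|\le\sum_{K<j\le n}\binom nj(2q)^j\le\sum_{j>K}(e/25)^j\le e^{-2K}/6 .$$
If $K=n$, the first sum is empty. Otherwise $K\ge\log m$. In both cases the $m$-fold products are at distance at most $1/6$, so $R\ge h/2$. □

**Proof of the upper bound.** The claimed order is bounded below when $n$ is bounded, so we may assume that $n$ is large. The derivative of $|y|^\nu$ is Hölder continuous with exponent $\nu-1$ and constant $2\nu$. Hence
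$$\mathrm E|y+Z|^\nu\le|y|^\nu+2\,\mathrm E|Z|^\nu\qquad\text{if }\mathrm EZ=0. \tag{3.1}$$
Iterating gives the inequality of von Bahr and Esseen [vBE65]: the average of $r$ independent copies of $Z$ has $\nu$th absolute moment at most $2r^{1-\nu}\mathrm E|Z|^\nu$. Let $C_0\ge1$ be a constant chosen below.

*Case 1: $m\le n^{C_0}$.* We use the median of means. Let $J$ be the least odd integer above $8\log(16m)$. At each point, form $J$ blocks of $r=\lfloor n/J\rfloor$ replications. A block mean errs by more than $8r^{-\gamma}$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $e^{-J/8}\le1/(16m)$.

By A2, some point has $\alpha\ge\alpha^*-(3/(am))^{1/\beta}$, except with probability $e^{-3}$. The largest median thus has error $O(m^{-1/\beta}+(\log n/n)^\gamma)$ with probability at least $3/4$. This is the claim, since $k\asymp\log n$.

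*Case 2: $m>n^{C_0}$.* Put $A=3\beta+2$ and
$$K=\min\Big\{n,\Big\lfloor\frac{(\nu-1)\log m}{24}\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac nK\Big\rfloor,\qquad\ell=r^{-\gamma},\qquad h=\ell\Big(\frac{A\log n}K\Big)^2 .$$
Choose $C_0$ so that $K\ge2A\log n$ and $m^{(\nu-1)/2}\ge n^3$ for large $n$. Then $K\asymp k$ and $n^{-2}\le h\le\ell/4$.

At a given point, form $K$ blocks of $r$ replications $X_j$. Let $y_1,\dots,y_K$ be the zeros of $T_K$. For $u\in[0,1]$ set
$$W_i=\prod_{j\in\text{block }i}\Big(1+\frac{X_j-u}{r\ell}\Big),\qquad G_u=2^{K-1}\prod_{i=1}^K(W_i-y_i).$$
The products $W_i$ replace the exponentials used in [CDRV21]. Like the statistics in [Liu27], $G_u$ is affine in each replication. Its mean at a point with $\alpha(\theta)=x$ is therefore
$$g_u(x)=T_K\Big(\Big(1+\frac{x-u}{r\ell}\Big)^r\Big).$$
Since $r\ell\ge1$, we have $|g_u|\le1$ on $[0,u]$ and $g_u\ge1$ on $[u,1]$. For $0\le y\le1$ we have $T_K(1+y)\ge\frac12(1+\sqrt y)^K\ge\frac12 2^{K\sqrt y}$. Consequently
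$$g_u(x)\ge T_K(1+h/\ell)\ge\tfrac12n^{2\beta+1}\qquad\text{for }x\ge u+h. \tag{3.2}$$

Suppose that $u\ge\alpha^*-\ell$. As $(r\ell)^\nu=r$, (3.1) shows that, given the point, each factor of $W_i$ has $\nu$th absolute moment at most $(1+1/r)^\nu+2/r\le1+5/r$. Hence $\mathrm E(|W_i|^\nu\mid\theta)\le e^5$, and
$$\mathrm E|G_u|^\nu\le\big(2(e^5+1)\big)^{\nu K}\le e^{12K}\le m^{(\nu-1)/2}.$$
The average $\overline G_u$ over the $m$ points then satisfies $\mathrm P(|\overline G_u-\mathrm EG_u|\ge1)\le8n^{-3}$.

Let $\hat\alpha$ be the largest $u\in h\mathbb Z\cap[0,1]$ with $\overline G_u\ge2$, or zero if there is none. There are at most $n^2+1$ candidates. With probability $1-O(1/n)$, all candidates $u\ge\alpha^*-\ell$ have $|\overline G_u-\mathrm EG_u|<1$. On this event no $u\ge\alpha^*$ is accepted. If $\alpha^*\ge2h$, the candidate in $(\alpha^*-3h,\alpha^*-2h]$ is accepted, because A2 and (3.2) give
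$$\mathrm EG_u\ge\tfrac12ah^\beta n^{2\beta+1}-1\ge an/2-1\ge3 .$$
Thus $\alpha^*-3h\le\hat\alpha\le\alpha^*$. □

## 4. OPTIMAL ESTIMATION WITH BOUNDED NOISE

The order in Theorem 3.1 is the same for every positive limit $c$ of $\log m/n$. To see the effect of $c$, we need the exact constant. In place of A3, we now assume that:

**A4.** $0\le X(\theta)\le1$ for all $\theta\in\Lambda$.

Fix $b\in(0,1)$. For $z\in\mathbb C$ and $0<x<1$, let
$$D_x(z)=\frac{|z|^2}x+\frac{|1-z|^2}{1-x}=1+\frac{|z-x|^2}{x(1-x)},\qquad D(z)=\inf_{0<x\le b}D_x(z).$$
Explicitly, $D(z)=(|z|+|1-z|)^2$ if $|z|\le b(|z|+|1-z|)$, and $D(z)=D_b(z)$ otherwise. So $D$ is continuous, $D\ge1$ with equality on $[0,b]$, and $D(z)/|z|^2$ has a positive limit at infinity.

The map $z(w)=b(1+w)^2/(4w)$ sends $\{0<|w|\le1\}$ onto $\mathbb C$ and the unit circle onto $[0,b]$. For real $w\uparrow1$,
$$1-w\sim2\sqrt{(z(w)-b)/b}. \tag{4.1}$$
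Set
$$\varphi(w)=-\log|w|-\tfrac12\log D(z(w)),\qquad c_*=2\max_{|w|\le1}\varphi(w).$$
The function $\varphi$ extends continuously to $w=0$ and vanishes on the unit circle. For $0<c<\infty$, let $v_c$ be the least nonnegative superharmonic function on the open unit disc with $v_c\ge\varphi-c/2$. Define
$$\kappa(c)=1-\lim_{w\uparrow1}\frac{v_c(w)}{1-w},\qquad\kappa(\infty)=1 .$$
Both $c_*$ and $\kappa$ depend on $b$. Write $\Gamma(w,\zeta)=\log|(1-\bar\zeta w)/(w-\zeta)|$ for the Green function of the disc.

**Proposition 4.1.**

i.) *The function $v_c$ and the limit defining $\kappa(c)$ exist. For a finite measure $\lambda_c$ on the compact set $\mathcal K_c=\{\varphi\ge c/2\}$,*
$$v_c(w)=\int\Gamma(w,\zeta)\,\lambda_c(d\zeta),\qquad1-\kappa(c)=\int\frac{1-|\zeta|^2}{|1-\zeta|^2}\,\lambda_c(d\zeta). \tag{4.2}$$

ii.) *The function $\kappa$ is concave and continuous on $(0,\infty)$. It is strictly increasing on $(0,c_*]$, where $\kappa(c)\ge c/c_*$, and it equals one on $[c_*,\infty)$.*

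iii.) *With $b_0=(1+\sqrt5)/4$,*
$$e^{-c_*}=\begin{cases}\displaystyle\min_{0\le r\le1}\Big[r^2+\frac{b(1-r)^4}{16(1-b)}\Big],&b<b_0,\\[2ex]\big(1-\tfrac1{2b}\big)^2,&b\ge b_0.\end{cases}$$

**Proof.** We use two classical facts [Ran95, Chapters 3–4]. First, the lower semicontinuous regularization of an infimum of nonnegative superharmonic functions is superharmonic. Second, a superharmonic function on the disc whose greatest harmonic minorant is zero is the Green potential of its Riesz measure.

The function $-\log|w|$ is a superharmonic majorant of the continuous function $(\varphi-c/2)^+$. By the first fact, a least such majorant $v_c$ exists, and $0\le v_c\le-\log|w|$. It is harmonic off $\mathcal K_c$, since otherwise replacing it by its Poisson integral on a small disc would give a smaller majorant. The second fact now gives the first formula in (4.2). The other formula follows because, as $w\uparrow1$,
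$$\frac{\Gamma(w,\zeta)}{1-w}\to\frac{1-|\zeta|^2}{|1-\zeta|^2}\quad\text{uniformly for }\zeta\in\mathcal K_c. \tag{4.3}$$

For ii.), convex combinations of majorants are majorants, so $v_c$ is convex and nonincreasing in $c$. Thus $\kappa$ is concave, nondecreasing and continuous. By (4.2), $\kappa(c)=1$ exactly when $v_c=0$, that is, when $c\ge c_*$. Concavity then gives strict increase on $(0,c_*]$. For $c<c_*$, the bound $\varphi\le\min\{-\log|w|,c_*/2\}$ shows that $v_c\le-(1-c/c_*)\log|w|$. Hence $\kappa(c)\ge c/c_*$.

For iii.), we first show that the minimum of $D(z(w))$ over $|w|=r\in(0,1)$ is attained at $w=r$. Put $w=re^{it}$, $A=(r+1/r)/2$ and $x=b(1+y)/2$. Then
$$D_x(z(w))-1=\frac{b^2\,(\cos^2t-2Ay\cos t+y^2+A^2-1)}{4x(1-x)} .$$
We may assume that $y\ge0$, because for $y<0$, changing the signs of $y$ and $\cos t$ preserves the numerator and increases the denominator. If $y\ge1/A$, the minimum over $t$ is at $t=0$. If $0\le y\le1/A$, it is at $\cos t=Ay$ and equals $(A^2-1)(b-x)/(1-x)$. This decreases in $x$, so it is least at $y=1/A$, where again $t=0$.

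Thus $e^{-c_*}$ is the minimum of $f(r)=r^2D(z(r))$ over $[0,1]$. We have $f_2\le f\le f_1$, where
$$f_1(r)=r^2D_b(z(r))=r^2+\frac{b(1-r)^4}{16(1-b)},\qquad f_2(r)=r^2(2z(r)-1)^2=\Big(\frac{b(1+r)^2}2-r\Big)^2 .$$
If $b\le1/2$, then $f=f_1$. If $b>1/2$, then $f=f_2$ where $z(r)\ge b/(2b-1)$, and $f=f_1$ where $z(r)\le b/(2b-1)$. In this case $f_2$ decreases up to $r_1=(1-b)/b$, where it takes its minimum value $(1-1/(2b))^2$.

Now $z(r_1)=1/(4(1-b))$, which is at least $b/(2b-1)$ exactly when $b\ge b_0$. This settles the case $b\ge b_0$. If $1/2<b<b_0$, then $f$ decreases throughout the range where $z(r)\ge b/(2b-1)$. Its minimum is therefore attained where $f=f_1$. □

Let $p_x$ denote the binomial law with parameters $n$ and $x$, and put $p_\mu=\int p_x\,\mu(dx)$. The formula
$$g(z)=\sum_{s=0}^nG(s)\binom nsz^s(1-z)^{n-s}$$
is a bijection between functions $G:\{0,\dots,n\}\to\mathbb R$ and real polynomials $g$ of degree at most $n$. Under $p_x$, the statistic $G$ has mean $g(x)$. The next result shows that its second moment $\mathrm E_xG^2$ is governed by the growth of $g$ in the complex plane.

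**Proposition 4.2.** *For $0<x<1$, put $M=\sup_{z\in\mathbb C}|g(z)|^2/D_x(z)^n$. Then $M\le\mathrm E_xG^2\le(n+1)M$.*

**Proof.** The first inequality is the Cauchy–Schwarz inequality. For the second, homogeneity and continuity give
$$\Big|\sum_sG(s)\binom nsz_1^sz_2^{n-s}\Big|^2\le M\Big(\frac{|z_1|^2}x+\frac{|z_2|^2}{1-x}\Big)^n\qquad(z_1,z_2\in\mathbb C).$$
Take $z_1=\sqrt{xy}\,e^{it}$ and $z_2=\sqrt{(1-x)(1-y)}$, with $0<y<1$. Averaging over $t$ gives $\sum_sG(s)^2p_x(s)p_y(s)\le M$. Now integrate over $y$, using $\int_0^1p_y(s)\,dy=1/(n+1)$. □

We can now describe the estimator. Choose $m$ i.i.d. uniform points and draw $n$ replications at each. Replace each replication $X$ by the toss of a coin with success probability $X$. The success counts at the $m$ points are then i.i.d. with law $p_\mu$, where $\mu$ is the law of $\alpha(\theta)$ for uniform $\theta$. Let $\hat p$ be their empirical law, and write $H^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. Set
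$$L_n=\min\{u\in[0,1]:\ H^2(\hat p,p_{\mu'})\le n^2/m\text{ for some law }\mu'\text{ on }[0,u]\}.$$
The set is closed by weak compactness, and we put $L_n=0$ if it is empty. This is an instance of Donoho's construction of one-sided confidence bounds [Don88], which was applied to mixtures in [BVJ20].

**Theorem 4.1.** *Suppose that $m=m_n$ and $\log m_n/n\to c\in(0,\infty]$. Let $\rho_n\to0$ with $\rho_n\ge1/n$. Let $\mathcal B_n$ be the class of models that satisfy A1, A2, A4 and $|\alpha^*-b|\le\rho_n$. Put*
$$\Delta_n=\frac{b\beta^2}{\kappa(c)^2}\Big(\frac{\log n}n\Big)^2 .$$
*Then,*

i.) *for each $\epsilon>0$ and all large $n$, every model in $\mathcal B_n$ satisfies*
$$\mathrm P\big(0\le\alpha^*-L_n\le(1+\epsilon)\Delta_n\big)\ge1-1/n;$$

ii.) *$R(m_n,n;\mathcal B_n)\sim\Delta_n/2$ as $n\to\infty$.*

The estimator $L_n$ uses none of $a$, $b$ and $\beta$, and it ignores the locations of the points. It confines $\alpha^*$ to an interval of length $(1+o(1))\Delta_n$. By ii.), no adaptive procedure can guarantee coverage $3/4$ with an interval of length $(1-\epsilon)\Delta_n$. By Proposition 4.1, the best constant is reached if and only if $c\ge c_*$.

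The proof uses the duality between estimators and pairs of hypotheses developed in [DL91] and [PW19]. Bounded analytic functions were used to evaluate a dual problem of this kind, for population recovery, in [PSW17].

**Proof of i.).** By Proposition 4.1, we can choose $0<c'<c''<c$ and $\eta>0$ such that $\kappa'=\kappa(c')-\eta$ satisfies
$$\kappa'\sqrt{1+\epsilon/2}>\kappa(c). \tag{4.4}$$
All estimates below are uniform over $\mathcal B_n$.

*Step 1: a Blaschke product.* We find a positive integer $N$ and a finite Blaschke product $B$ such that
$$-\frac{\log|B(w)|}N\ge\varphi(w)-\frac{c''}2\quad(|w|\le1),\qquad\lim_{w\uparrow1}\frac{-\log|B(w)|}{N(1-w)}<1-\kappa'. \tag{4.5}$$
Write $\lambda=\lambda_{c'}$ and $\mathcal K=\mathcal K_{c'}$. If $\lambda=0$, take $B=1$ and $N=1$.

Otherwise, consider the continuous functions $\int\min(\Gamma,t)\,d\lambda$. As $t\to\infty$ they increase to $v_{c'}$, which is strictly greater than $\varphi-c''/2$. By compactness, one of them exceeds $\varphi-c''/2$ throughout $\mathcal K$. Fix this $t$.

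Approximate $\lambda$ weakly by finite sums $\lambda'=N^{-1}\sum_j\delta_{\zeta_j}$ with $\zeta_j\in\mathcal K$. Since $\min(\Gamma,t)$ is continuous on $\mathcal K\times\mathcal K$, the truncated potentials converge uniformly on $\mathcal K$. For a close enough approximation, therefore, $\int\Gamma\,d\lambda'\ge\varphi-c''/2$ on $\mathcal K$. The same holds off $\mathcal K$, where the right side is negative.

Let $B(w)=\prod_j(w-\zeta_j)/(1-\bar\zeta_jw)$, so that $-N^{-1}\log|B|=\int\Gamma\,d\lambda'$. This gives the first part of (4.5). The second part follows from (4.2), (4.3) and weak convergence.

*Step 2: a polynomial.* We use Faber's classical truncation. Let $J=\lfloor n/2\rfloor$ and $F=B^{\lceil J/N\rceil}$. Let $S(w)=\sum_{j<J}f_jw^j$ be the Taylor polynomial of $F$ of degree less than $J$. Since $|F|=1$ on the unit circle, the Lebesgue bound for Fourier partial sums gives $S=O(\log n)$ there. Define
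$$V(z)=2\sum_{j<J}f_jT_{J-j}(2z/b-1),\qquad\text{so that}\qquad V(z(w))=w^{-J}S(w)+w^JS(1/w).$$
The function $V(z(w))-w^{-J}F(w)$ is analytic on the closed disc and is $O(\log n)$ on the circle. By the maximum principle,
$$V(z(w))=w^{-J}F(w)+O(\log n),\qquad0<|w|\le1. \tag{4.6}$$

Put $g(z)=V(z)\overline{V(\bar z)}$. This is a real polynomial of degree at most $n$, and it is nonnegative on $\mathbb R$. The first part of (4.5) gives $|w^{-J}F(w)|\le(e^{c''}D(z(w)))^{J/2}$. Since $D(\bar z)=D(z)\ge1$, (4.6) yields
$$\max_{[0,b]}g=O(\log^2n),\qquad|g(z)|^2\le O(\log^4n)\,\big(e^{c''}D(z)\big)^n\quad(z\in\mathbb C). \tag{4.7}$$
The second part of (4.5) gives $\log|w^{-J}F(w)|\ge(\kappa'J-N)(1-w)$ for $w$ in a fixed interval $(w_0,1)$. By (4.1) and (4.6),
$$g\big(b+t(\log n/n)^2\big)\ge n^{2\kappa'\sqrt{t/b}-o(1)}, \tag{4.8}$$
uniformly for $t$ in compact subsets of $(0,\infty)$.

*Step 3: separation.* Let $u=\alpha^*-(1+\epsilon)\Delta_n$, and let $G$ correspond to the polynomial $g_u(z)=g(bz/u)$. By A2, $\mu$ gives mass at least $n^{-2\beta-o(1)}$ to $[\alpha^*-\epsilon\Delta_n/2,\alpha^*]$. Since $b/u\to1$, (4.4) and (4.8) show that $g_u\ge n^{2\beta+2\tau}$ on this interval, for a fixed $\tau>0$ and large $n$. Also $g_u\ge0$ on $\mathbb R$, and $g_u=O(\log^2n)$ on $[0,u]$. Hence, for large $n$ and every law $\mu'$ on $[0,u]$,
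$$\sum_sG(s)\big(p_\mu(s)-p_{\mu'}(s)\big)=\int g_u\,d\mu-\int g_u\,d\mu'\ge n^\tau. \tag{4.9}$$

Next, for $0<x\le\alpha^*$, put $x'=bx/\alpha^*\in(0,b]$. The ratios $b/u$, $x'/x$ and $(1-x')/(1-x)$ tend to one uniformly. Using $1-x'\ge1-b$ and $|z|^2+|1-z|^2\le D_x(z)$, we obtain
$$D(bz/u)\le D_{x'}(bz/u)\le(1+o(1))D_x(z),$$
uniformly in $x$ and $z$. Proposition 4.2 and (4.7) now give $\mathrm E_xG^2\le e^{(c''+o(1))n}$ for $0<x\le\alpha^*$, and by continuity for $x=0$. By the Cauchy–Schwarz inequality, the square of the left side of (4.9) is at most
$$2H^2(p_\mu,p_{\mu'})\sum_sG(s)^2\big(p_\mu(s)+p_{\mu'}(s)\big).$$
Since $c''<c$, it follows that for large $n$,
$$H^2(p_\mu,p_{\mu'})\ge e^{-(c''+o(1))n}>4n^2/m. \tag{4.10}$$

Finally,
$$\mathrm EH^2(\hat p,p_\mu)\le\sum_{s:\,p_\mu(s)>0}\frac{\operatorname{Var}\hat p(s)}{p_\mu(s)}\le\frac nm .$$
So $H^2(\hat p,p_\mu)\le n^2/m$ with probability at least $1-1/n$. On this event $L_n\le\alpha^*$, while (4.10) and the triangle inequality give $L_n>u$. □

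**Proof of ii.).** By i.), the estimate $L_n+(1+\epsilon)\Delta_n/2$ shows that $R\le(1+\epsilon)\Delta_n/2$ for large $n$.

For the lower bound, fix $\epsilon\in(0,1)$ and let $h=(1-\epsilon)\Delta_n$. Define
$$\pi=\frac1{n+1}\sum_{s=0}^n\delta_{\min\{s/n,b\}},\qquad Q=p_\pi .$$
The maximum of $x\mapsto p_x(s)$ over $[0,b]$ is attained at $\min\{s/n,b\}$. Thus $p_x\le(n+1)Q$ for $0\le x\le b$. We claim that for large $n$, every $G$ and its polynomial $g$ satisfy
$$8h^\beta|g(b+h)|\le\max_{[0,b]}|g|+\frac{(\mathrm E_QG^2)^{1/2}}{n\sqrt m}. \tag{4.11}$$

To prove this, we may assume that the right side equals one. Then $F(w)=w^ng(z(w))$ is a nonzero polynomial with $|F|\le1$ on the unit circle. So $-n^{-1}\log|F|$ is nonnegative and superharmonic on the disc.

If $c<\infty$, choose $c'>c$ with $\kappa(c')\sqrt{1-\epsilon}<\kappa(c)$. Applying Proposition 4.2 to each $x\in(0,b]$ gives, for large $n$,
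$$|g(z)|^2\le(n+1)n^2m\,D(z)^n\le\big(e^{c'}D(z)\big)^n .$$
This says that $-n^{-1}\log|F|\ge\varphi-c'/2$. By minimality, $-n^{-1}\log|F|\ge v_{c'}$. If $c=\infty$, the same conclusion holds with $c'=c_*$, because $v_{c_*}=0$.

Take $w\in(0,1)$ with $z(w)=b+h$. By (4.1) and the definition of $\kappa$,
$$\log|g(b+h)|\le n\big(-\log w-v_{c'}(w)\big)=\Big(2\beta\,\frac{\kappa(c')\sqrt{1-\epsilon}}{\kappa(c)}+o(1)\Big)\log n .$$
The right side does not depend on $G$, and $h^\beta=n^{-2\beta+o(1)}$. This proves (4.11).

The right side of (4.11) is a norm on $C[0,b]\times L^2(Q)$, evaluated at $(g,G)$. Extend the functional $(g,G)\mapsto h^\beta g(b+h)$ to this space by the Hahn–Banach theorem. By Riesz representation, there are a signed measure $\sigma$ on $[0,b]$ and a function $f$ on $\{0,\dots,n\}$ with
$$h^\beta p_{b+h}=p_\sigma+fQ,\qquad\|\sigma\|\le\frac18,\qquad\mathrm E_Qf^2\le\frac1{64n^2m}.$$
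Replace $\sigma$ by $\sigma+(\mathrm E_Qf)\pi$ and $f$ by $f-\mathrm E_Qf$. The identity and the bound on $f$ are preserved. Now $\|\sigma\|\le1/4$ and $\sigma([0,b])=h^\beta$. Set
$$\mu_0=\sigma^++\tfrac14\pi+\big(\tfrac34-\|\sigma^+\|\big)\delta_b,\qquad\mu_1=h^\beta\delta_{b+h}+\sigma^-+\tfrac14\pi+\big(\tfrac34-\|\sigma^+\|\big)\delta_b .$$

These are laws with the atoms required by Proposition 2.1 for $u=b$. Since $p_{\mu_1}-p_{\mu_0}=fQ$ and $p_{\mu_0}\ge Q/4$,
$$H^2(p_{\mu_0},p_{\mu_1})\le4\,\mathrm E_Qf^2\le\frac1{n^2m}.$$
The $m$-fold products are therefore at total variation distance at most $\sqrt m\,H(p_{\mu_0},p_{\mu_1})\le1/n$. Take $P_x$ to be the Bernoulli law with mean $x$, for which the success count is sufficient. For large $n$ we have $h\le\min\{\rho_n,1-b\}$, so Proposition 2.1 applies to $\mathcal B_n$. It gives $R\ge(1-\epsilon)\Delta_n/2$, and $\epsilon$ was arbitrary. □
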